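# Iteration Complexity and Optimality Gap of the Set Squeezing Procedure for Probabilistic MSE Constrained Transceiver Design

Claude

*Autonomous unpublished manuscript*

***Abstract*—The set squeezing procedure of He and Wu improves a feasible solution of a chance-constrained program until its constraints are tight. This paper analyzes its worst case for mean squared error (MSE) outage constrained downlink design with single-antenna users. If the initial power is $R$ times the optimum, at most $\delta^{-1}\ln R$ iterates have power-weighted slack above $\delta$. Matching lower bounds are obtained with white Gaussian channel errors and suitably chosen feasible starting points. With two users and small MSE targets, even the leading constant is sharp. For any fixed MSE and outage targets, $\Omega(1/\delta)$ iterations can be necessary with bounded $R$ and $O(\log\log(1/\delta))$ users. For outage targets below $1/2$, two further limits are proved. First, from its own Markov initialization, the procedure can converge to a design that meets both users' outage targets exactly, is not locally optimal, and exceeds the optimal power by an arbitrary factor. Second, on a scalar instance with outage margin $\Delta$, any variant whose consecutive iterates share a certifying support subset needs $\Omega(\Delta^{-1/2}\ln R)$ iterations, from a suitable start with large $R$, to come within a constant factor of the optimum.**

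***Index Terms*—Chance-constrained programming, set squeezing, iteration complexity, lower bound, probabilistic transceiver design.**

## I. Introduction

Outage constraints are a common way to account for channel uncertainty in transceiver design. They are usually replaced by convex safe approximations [4], [5], whose solutions spend more power than necessary. The set squeezing procedure [1], [2] was introduced to recover this loss. Its P-step selects a set of channels that has exactly the required probability and on which the current design meets its target. Its O-step then solves the robust problem over that set.

He and Wu [1] prove that the objective values converge and that a limit is either a local optimum or a boundary point. For MSE constrained design, they show that every outage constraint becomes active. Their simulations settle in about three iterations, and they expect the procedure to be faster than calibrating a safe approximation by bisection. Three questions remain.

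1) Does the procedure have a worst-case rate comparable to bisection?
2) Is its limit locally optimal, or at least within a bounded factor of the optimum?
3) Could a better choice of sets make the power converge quickly on every instance?

The closest earlier works do not address these questions. Hong, Huang and Lam [3] rebuild an uncertainty set from a sublevel set of the constraint at an initial solution, which is a data-driven form of one squeezing step, and they study its statistical guarantees. Rao *et al.* [6] tune the size of an uncertainty set heuristically. Sohrabi and Davidson [7] develop coordinate updates for outage constrained power loading with fixed beam directions. Iteration complexity has been studied for sequential convex approximation of distributionally robust chance constraints [8], but that method is based on a difference-of-convex formulation. To our knowledge, no rate or lower bound has been published for set squeezing.

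In this paper, all three questions are answered negatively within the multiuser multiple-input single-output (MU-MISO) model of [1], with exact P-steps and O-steps. The main tool is a closed-form solution of the O-step for orthogonal beams. It shows that a user can lower its power relative to the others only by shifting the gain of its equalizer. These shifts all have the same sign, and they accumulate. A constraint can therefore become tight through equalizer bias while the power is still far too large.

Section II gives the upper bound and the closed form. Section III proves the lower bounds on the iteration number, and Section IV treats the quality of the limit. Section V covers arbitrary support subsets, and Section VI concludes.

*Notation:* $\mathbf e_k$ is the $k$th unit vector, and $\|\cdot\|$ and $\|\cdot\|_F$ are the Euclidean and Frobenius norms. The variables $\xi,\xi'$ are independent $\mathcal{CN}(0,1)$, so $\Pr\{|\xi|^2>x\}=e^{-x}$. A superscript $[i]$ is an iteration index. On all other symbols, a prime denotes the next iterate.

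## II. Structure of the Set Squeezing Iteration

### A. The Procedure and an Upper Bound

A base station with $N$ antennas serves $K\le N$ single-antenna users. A design consists of a precoder $\mathbf G=[\mathbf g_1,\dots,\mathbf g_K]$ and equalizers $1/a_k$ with $a_k>0$. With unit noise power and random channel $\mathbf h_k\in\mathbb C^N$,

$$\mathrm{MSE}_k=\frac{\|\mathbf G^T\mathbf h_k-a_k\mathbf e_k\|^2+1}{a_k^2}.$$

Write $P_k=\|\mathbf g_k\|^2$, $P=\sum_kP_k$ and $c_k=\sqrt{P_k}/a_k$. For targets $\varepsilon_k,p_k\in(0,1)$, the MU-MISO case of [1, (19)] is

$$P^\star=\inf\big\{P:\ \Pr\{\mathrm{MSE}_k\le\varepsilon_k\}\ge1-p_k,\ \forall k\big\}.\tag{1}$$

Starting from a feasible design, the procedure alternates two steps.

- ***P-step***: Compute the $(1-p_k)$-quantile $\rho_k$ of $\|\mathbf G^T\mathbf h_k-a_k\mathbf e_k\|$. Let $\mathcal X_k$ be the set of $\mathbf h$ in the support of $\mathbf h_k$ with $\|\mathbf G^T\mathbf h-a_k\mathbf e_k\|\le\rho_k$.
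- ***O-step***: Find a design of minimum power with $\mathrm{MSE}_k\le\varepsilon_k$ on all of $\mathcal X_k$, for every $k$.

The corresponding quantile of $\mathrm{MSE}_k$ is $q_k=(\rho_k^2+1)/a_k^2$. A design is feasible exactly when $q_k\le\varepsilon_k$ for all $k$.

*Definition 1:* The slack of a feasible design is

$$S=\sum_{k=1}^K\frac{P_k}{P}\Big(1-\frac{q_k}{\varepsilon_k}\Big).$$

*Theorem 1:* For any channel distribution and any feasible start,

$$P^{[i+1]}\le(1-S^{[i]})P^{[i]}.\tag{2}$$

Hence, if $P^{[0]}\le RP^\star$ and $\delta\in(0,1)$, the number of indices with $S^{[i]}>\delta$ is at most

$$\frac{\ln R}{\ln(1/(1-\delta))}\le\frac{\ln R}{\delta}.\tag{3}$$

*Proof:* We quantify the scaling argument of [1, Proposition 1]. Multiply each pair $(\mathbf g_k,a_k)$ by $\theta_k=\sqrt{q_k/\varepsilon_k}\le1$. The MSE of user $k$ becomes

$$\Big|\frac{\mathbf h_k^T\mathbf g_k}{a_k}-1\Big|^2+\frac{\sum_{j\ne k}\theta_j^2|\mathbf h_k^T\mathbf g_j|^2+1}{\theta_k^2a_k^2}\le\frac{\mathrm{MSE}_k}{\theta_k^2},$$

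which is at most $\varepsilon_k$ on $\mathcal X_k$. This design is admissible in the O-step and has power $(1-S)P$, proving (2). Since $P^{[i]}\ge P^\star$ for all $i$, (3) follows. ∎

By (2), a lower bound on $S^{[i]}$ also bounds the relative power decrease from below. The results of Section III therefore apply to the termination rule of [1, Section V] as well.

### B. Closed-Form O-Step for Orthogonal Beams

From now on, all users have the same targets $\varepsilon$ and $p$. Put

$$\gamma=\frac{\varepsilon}{1-\varepsilon},\qquad\omega=\sqrt{\varepsilon(1-\varepsilon)}.$$

An instance is called *white Gaussian* if $\mathbf h_k\sim\mathcal{CN}(\hat{\mathbf h}_k,s_k^2\mathbf I)$ with all $s_k>0$.

*Lemma 1:* In a white Gaussian instance, let a feasible design have orthogonal beams $\mathbf g_k$. Define positive numbers $\tau,x_k,t_k$ by

$$\tau^{-2}=\min_k\min_{|x|\le\rho_k}\big[\gamma(a_k-x)^2+x^2-\rho_k^2\big],\tag{4}$$

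$$x_k=\min\Big\{\rho_k,\frac{\rho_k^2+\tau^{-2}}{a_k}\Big\},\qquad t_k^2=\frac{\tau^2(\rho_k^2-x_k^2)+1}{\gamma(a_k-x_k)^2},\tag{5}$$

where $x$ is real. Then $\max_kt_k=\tau\le1$, and the unique solution of the O-step is

$$\mathbf g_k'=t_k\mathbf g_k,\qquad a_k'=\frac{t_k(a_k-x_k)}{1-\varepsilon}.\tag{6}$$

*Proof:* First, we reduce the O-step to a diagonal scaling. The set $\mathcal X_k$ is invariant under translation by $\ker\mathbf G^T$. A bounded MSE on $\mathcal X_k$ therefore forces $\mathbf G'=\mathbf G\mathbf T$ for some $K\times K$ matrix $\mathbf T$. The O-step minimizes $\sum_{j,l}P_j|T_{jl}|^2$ subject to

$$\sqrt{\|\mathbf T^T\mathbf y-a_k'\mathbf e_k\|^2+1}\le\sqrt\varepsilon\,a_k'\quad\text{whenever }\|\mathbf y-a_k\mathbf e_k\|\le\rho_k.$$

These constraints are closed and convex. Since $\varepsilon<1$, they bound $a_k'$ when $\mathbf T$ is bounded. The objective is coercive and strictly convex in $\mathbf T$, so the optimal $\mathbf T$ exists and is unique.

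The problem is invariant under complex conjugation. It is also invariant under $\mathbf T\mapsto\mathbf D\mathbf T\mathbf D$ for any diagonal sign matrix $\mathbf D$, because one of $\pm\mathbf D$ fixes $\mathbf e_k$. Hence the optimal $\mathbf T$ is real and diagonal. Taking $\mathbf y=a_k\mathbf e_k$ shows that its diagonal is positive.

Second, consider any positive diagonal $\mathbf T$ with largest entry $\sigma$ and $k$th entry $t$. Drop the index $k$ and write $\operatorname{Re}y_k=a-x$. Maximizing over the other real coordinates of $\mathbf y$ turns the constraint of user $k$ into

$$\phi(a',x):=\big(a'-t(a-x)\big)^2+\sigma^2(\rho^2-x^2)+1-\varepsilon a'^2\le0,\quad\forall|x|\le\rho.$$

Feasibility of the current design gives $\rho<a$, so this condition already forces $a'>0$. The function $\phi$ is concave in $x$ because $t\le\sigma$. It is strictly convex and coercive in $a'$, with minimum

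$$-\gamma t^2(a-x)^2+\sigma^2(\rho^2-x^2)+1\quad\text{at}\quad a'=\frac{t(a-x)}{1-\varepsilon}.$$

The minimax theorem for continuous convex-concave functions with one compact domain [11] shows that a suitable $a'$ exists if and only if

$$t^2\ge\psi_k(\sigma):=\max_{|x|\le\rho}\frac{\sigma^2(\rho^2-x^2)+1}{\gamma(a-x)^2}.\tag{7}$$

Third, $\gamma(a-x)^2+x^2\ge\varepsilon a^2$ and $\varepsilon a^2-\rho^2\ge1$, so (4) defines a number $\tau\le1$. By (4), the inequalities $\psi_k(\sigma)\le\sigma^2$ hold for all $k$ exactly when $\sigma\ge\tau$, and one of them is an equality at $\sigma=\tau$. Each $\psi_k$ is nondecreasing. Thus every admissible diagonal $\mathbf T$ has $\sigma\ge\tau$ and $T_{kk}^2\ge\psi_k(\tau)$. Conversely, the choice $T_{kk}^2=\psi_k(\tau)$ has largest entry $\tau$ and satisfies (7), so it is optimal.

Finally, at $\sigma=\tau$ the derivative of the ratio in (7) has the sign of $\rho^2+\tau^{-2}-ax$. Its maximizer is therefore $x_k$. The minimum of $\phi(\cdot,x_k)$ is zero, which forces the value of $a_k'$ in (6). ∎

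The users are coupled through $\tau$ even when they hardly interfere with one another. The next lemma limits how far a user's scaling can fall below $\tau$ over the entire run.

*Lemma 2:* Under the conditions of Lemma 1, $u_k=t_k^2/\tau^2$ satisfies

$$\frac{\rho_k^2}{\gamma a_k^2}\le u_k\le1,\qquad\frac{c_k'}{c_k}\le1-\varepsilon(1-u_k).\tag{8}$$

If $p<1/2$, then along the run started from this design,

$$\sum_{i\ge0}\big(1-u_k^{[i]}\big)\le B:=\frac1\varepsilon\ln\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.\tag{9}$$

*Proof:* The lower bound on $u_k$ follows by taking $x=0$ in (7). Since $\rho_k^2+\tau^{-2}\ge a_kx_k$, (5) gives $\gamma u_k\ge x_k/(a_k-x_k)$. By (6),

$$\frac{c_k'}{c_k}=(1-\varepsilon)\Big(1+\frac{x_k}{a_k-x_k}\Big)\le1-\varepsilon+\varepsilon u_k.$$

For $p<1/2$, some channel $\mathbf h$ meets the target of user $k$ at both iterates $0$ and $n$. Beam directions never change, so $z=\mathbf h^T\mathbf g_k/\|\mathbf g_k\|$ is the same at both. From $|c_k^{[0]}z-1|\le\sqrt\varepsilon$ and $|c_k^{[n]}z-1|\le\sqrt\varepsilon$ we obtain

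$$\frac{c_k^{[0]}}{c_k^{[n]}}\le\frac{1+\sqrt\varepsilon}{1-\sqrt\varepsilon}.$$

Taking logarithms in (8) and summing proves (9). ∎

*Property 1:* In a white Gaussian instance with $\|\hat{\mathbf h}_k\|=1$ and $p<1/2$, every feasible design satisfies

$$a_k^2\ge\frac1\varepsilon,\qquad c_k\ge\frac{1-\sqrt\varepsilon}{1+s_k},\qquad\frac{\rho_k^2}{a_k^2}\ge s_k^2c_k^2\ln\frac1p.\tag{10}$$

*Proof:* The first bound comes from the noise term. Write $\mathbf h_k^T\mathbf g_k/a_k=c_k(m+s_k\xi)$ with $|m|\le1$. Since $\Pr\{|\xi|\le1\}>1/2>p$, the target is met at some $|\xi|\le1$, which gives the second bound. The third holds because, among discs of a given radius, the one centered at the mean has the largest Gaussian probability [12]. ∎

### C. Reference Systems

For orthogonal beams, the recursion (4)–(6) depends only on the numbers $a_k$ and the laws of $\mathbf y_k=\mathbf G^T\mathbf h_k$. Each step replaces $\mathbf y_k$ by $\operatorname{diag}(t_1,\dots,t_K)\mathbf y_k$. A *reference system* is this recursion with the Gaussian vectors $\mathbf y_k$ allowed to be degenerate. The argument leading to (7) shows that it still preserves feasibility.

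*Lemma 3:* Let a reference system have a feasible start. Consider a sequence of white Gaussian instances with orthogonal initial beams and the same $a_k^{[0]}$, whose initial vectors $\mathbf y_k$ converge in distribution to those of the reference system. After multiplying the initial designs $(\mathbf G,a_1,\dots,a_K)$ by factors tending to one, these designs are feasible. Moreover, for each fixed $i$, $t_k^{[i]}$ and $q_k^{[i]}$ converge to their reference values.

*Proof:* The norm of a Gaussian vector has connected support. Its quantiles are therefore continuous under convergence in distribution. The factor $\max\{1,\max_k(\varepsilon a_k^2-\rho_k^2)^{-1/2}\}$ is eventually defined, tends to one, and ensures feasibility. Formulas (4)–(6) are continuous, so induction on $i$ completes the proof. ∎

Call user 1 an *anchor* if $\mathbf y_1=(1-\varepsilon)\mathbf e_1/\omega$ and $a_1=1/\omega$. Then $\rho_1=\varepsilon a_1$, and (4)–(6) give $\tau=t_1=1$ and $a_1'=a_1$. An anchor thus keeps $\tau=1$ forever. Any other user with $q\le\rho/a$ then has $x=qa$ and obeys

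$$t^2=1-d,\qquad a'=\frac{ta}{1-\varepsilon d},\qquad d:=\frac{\varepsilon-q}{\varepsilon(1-q)}.\tag{11}$$

The power update in (11) has the form of the classical rule of Foschini and Miljanic [9], with $(1-q)/q$ in place of the signal-to-interference ratio. Here it is accompanied by the drift $c'=(1-\varepsilon d)c$.

## III. Lower Bounds on the Iteration Number

### A. Two Users With Small MSE Targets

*Theorem 2:* Let $p<1/2$, $0<\delta<\bar\delta<1$ and $R>1$. Let $n\ge0$ be an integer with

$$(R-1)(1-\bar\delta)^n>\frac{\delta}{\bar\delta-\delta}.\tag{12}$$

For every sufficiently small $\varepsilon$, there is a white Gaussian instance with $N=K=2$ and a feasible start such that $P^{[0]}\le RP^\star$ and $S^{[i]}>\delta$ for $0\le i\le n$.

*Proof:* Choose $R_0\in(1,R)$ for which (12) still holds. Put

$$s^2=\frac{(1-\bar\delta)\varepsilon}{\ln(1/p)},\qquad Q=\frac{R_0}{\bar\delta\varepsilon},\qquad\pi_i=\frac{1+(R_0-1)(1-\bar\delta)^i}{\bar\delta}.$$

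Consider the reference system formed by an anchor and a second user with $P_2=Q$, $a_2=\sqrt Q$ and $\mathbf y_2=\sqrt Q(1+s\xi)\mathbf e_2$.

We claim that $c_2^{[i]}=1-O(\varepsilon)$ and $\varepsilon P_2^{[i]}\to\pi_i$ as $\varepsilon\to0$, for each fixed $i$. This holds at $i=0$. Suppose it holds at $i$. The ratio $\rho_2/a_2$ is the $(1-p)$-quantile of $|c_2-1+c_2s\xi|$, and $s$ has order $\sqrt\varepsilon$. Hence $\rho_2^2/a_2^2=(1-\bar\delta+o(1))\varepsilon$ and

$$q_2^{[i]}/\varepsilon\to1-\bar\delta+1/\pi_i<1.\tag{13}$$

For small $\varepsilon$ we thus have $q_2<\varepsilon<\rho_2/a_2$. The iterate is feasible and (11) applies. It gives $c_2^{[i+1]}=1-O(\varepsilon)$ and $\varepsilon P_2^{[i+1]}\to(1-\bar\delta)\pi_i+1=\pi_{i+1}$, proving the claim. By (12) and (13), $1-q_2^{[i]}/\varepsilon>\delta$ for all $i\le n$ when $\varepsilon$ is small.

To realize this system, take

$$\hat{\mathbf h}_1=L\mathbf e_1,\quad s_1=\frac1L,\quad\hat{\mathbf h}_2=\mathbf e_2,\quad s_2=s,\quad\mathbf G^{[0]}=\operatorname{diag}\Big(\frac{1-\varepsilon}{\omega L},\sqrt Q\Big).$$

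As $L\to\infty$, Lemma 3 applies and the power of user 1 tends to zero. Thus $S^{[i]}>\delta$ for $i\le n$ and large $L$.

It remains to bound $P^\star$. By (10), every feasible design has $\varepsilon\ge c_2^2\big((1-\bar\delta)\varepsilon+1/P_2\big)$ and $c_2\ge1-o(1)$, uniformly in $L$. Therefore $P^\star\ge(1-o(1))/(\bar\delta\varepsilon)$. Taking $\varepsilon$ small and then $L$ large gives $P^{[0]}\le RP^\star$. ∎

For fixed $\delta$, let $R\to\infty$ and $\bar\delta=\delta+1/\ln R$. Then (12) allows

$$n=(1-o(1))\frac{\ln R}{\ln(1/(1-\delta))}.$$

The first bound in (3) is therefore asymptotically exact.

### B. Arbitrary Fixed Targets

In Theorem 2, the MSE target depends on $\delta$ and $R$. The next result holds for any fixed targets, including the values $\varepsilon=0.2$ and $p=0.1$ used in [1].

*Theorem 3:* For every $\varepsilon\in(0,1)$ there is a constant $C$ with the following property. For all $p\in(0,1)$ and all integers $K\ge2$ and $n\ge1$, there is a white Gaussian instance with $N=K$ and a feasible start such that $P^{[0]}\le CP^\star$ and

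$$S^{[i]}\ge C^{-1}n^{-1-2^{2-K}},\qquad0\le i\le n.\tag{14}$$

The error variance is common to all users and is chosen small, depending on the other parameters.

*Proof:* See Appendix A. ∎

Two, three and four users can thus force orders $\delta^{-1/2}$, $\delta^{-2/3}$ and $\delta^{-4/5}$ of iterations, respectively. For $n\ge2$ and $K=2+\lceil\log_2\log_2n\rceil$, the right side of (14) is at least $1/(2Cn)$. Together with Theorem 1, this shows that the worst-case iteration number is $\Theta(1/\delta)$ for fixed targets and any sufficiently large fixed $R$.

## IV. Optimality Gap Under the Markov Initialization

We now turn to the quality of the limit. For a level $\alpha\in(0,1)$, consider

$$\min\big\{P:\ \mathbb E(\mathrm{MSE}_k)\le\alpha,\ \forall k\big\}.\tag{15}$$

The initialization in [1, (20)] is (15) with $\alpha=p\varepsilon$, and the calibration method discussed there retunes $\alpha$. Write $\Gamma_\alpha=\alpha/(1-\alpha)$ and $\Gamma=\Gamma_{p\varepsilon}$. For small $\eta>0$, consider the white Gaussian instance

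$$N=K=2,\qquad\hat{\mathbf h}_k=\mathbf e_k,\qquad s_1^2=\eta,\qquad s_2^2=\Gamma-2\eta.\tag{16}$$

*Theorem 4:* For every $\varepsilon\in(0,1)$ and $p\in(0,1/2)$, there is a constant $C$ such that the following hold for (16) whenever $\eta$ is sufficiently small.

1) $P^\star\le C$. In fact, (15) at a suitable level gives a feasible design of power at most $C$.
2) From the Markov initialization, set squeezing has $P^{[i]}\ge1/(C\eta)$ for all $i$.
3) These iterates converge. Both outage probabilities equal $p$ at the limit, and the limit is not a local optimum of (1).

*Proof:* First, we solve (15). Its constraints read

$$\|\mathbf G^T\mathbf e_k-a_k\mathbf e_k\|^2+s_k^2P+1\le\alpha a_k^2.$$

For real $z$ we have $(a-z)^2-\alpha a^2\ge-\Gamma_\alpha z^2$, with equality only at $a=z/(1-\alpha)$. Hence $\Gamma_\alpha(\operatorname{Re}G_{kk})^2\ge s_k^2P+1$. Summing over $k$ and examining equality shows that, for $\alpha\ge p\varepsilon$, the unique solution has a positive diagonal precoder with

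$$P=\frac2{\Gamma_\alpha-\Gamma+\eta},\qquad P_k=\frac{s_k^2P+1}{\Gamma_\alpha},\qquad c_k=1-\alpha.\tag{17}$$

In particular, $P_1^{[0]}=3/\Gamma$, and $P_2^{[0]}=2/\eta-3/\Gamma\ge1/\eta$ for small $\eta$.

For any positive diagonal precoder, $\mathrm{MSE}_k$ has the law of

$$|c_k(1+s_k\xi)-1|^2+\frac{c_k^2\big(s_k^2P_{3-k}|\xi'|^2+1\big)}{P_k}.\tag{18}$$

Let $V=|(1-p\varepsilon)(1+\sqrt\Gamma\xi)-1|^2$. It has mean $p\varepsilon$ and has a density, so Markov's inequality is strict:

$$\Pr\{V\ge\varepsilon\}<p.\tag{19}$$

To prove 1), first set $\eta=0$ in (17) and (18), with $\alpha>p\varepsilon$. Then $\mathrm{MSE}_1=\alpha$. As $\alpha\downarrow p\varepsilon$, $P_1$ stays bounded and $P_2\to\infty$, so $\mathrm{MSE}_2\to V$ in distribution. Fix $\alpha\in(p\varepsilon,\varepsilon)$ with $\Pr\{\mathrm{MSE}_2\ge\varepsilon\}<p$. By continuity, the design (17) at this level is feasible for all small $\eta>0$. Its power is at most $2/(\Gamma_\alpha-\Gamma)$.

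To prove 2), apply (10) along the run. For small $\eta$, it bounds $P_1^{[i]}=c_1^2a_1^2$ and $\rho_2/a_2$ below by positive constants depending only on $\varepsilon$ and $p$. By (8), $u_2^{[i]}\ge\underline u$ for such a constant $\underline u$. Using $\tau\ge t_1$, $\ln u\ge-(1-u)/u$ and (9), we get

$$\frac{P_2^{[n]}}{P_2^{[0]}}=\prod_{i<n}(\tau^{[i]})^2u_2^{[i]}\ge\frac{P_1^{[n]}}{P_1^{[0]}}\,e^{-B/\underline u}.$$

The right side is bounded below by a positive constant independent of $n$ and $\eta$.

To prove 3), note that $P_k^{[i]}$ and $c_k^{[i]}$ are nonincreasing by Lemmas 1 and 2, and bounded away from zero by (10). The iterates therefore converge. Theorem 1 gives $S^{[i]}\to0$, so $q_k^{[i]}\to\varepsilon$ for both users. The quantiles are continuous and the MSE laws have no atoms, so both limiting outage probabilities equal $p$.

At the limit, $P_1\le3/\Gamma$ and $P_2\to\infty$ as $\eta\to0$. Keep the limiting precoder and replace $a_2$ by $\tilde a=\sqrt{P_2}/(1-p\varepsilon)$. By (18) and (19), the outage of user 2 is then below $p$ for small $\eta$.

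For a fixed precoder, the set of $(a_2,\mathbf h_2)$ meeting the MSE target is convex. Marginals of log-concave functions are log-concave [13], so the success probability is log-concave in $a_2$. An arbitrarily small move of $a_2$ toward $\tilde a$ thus makes user 2 strictly feasible. We may then shrink $\mathbf g_2$ slightly. This keeps user 2 feasible, does not increase $\mathrm{MSE}_1$, and lowers the power. ∎

On these instances, set squeezing gains only a bounded factor over its initialization, while calibration can gain an unbounded one. Meeting the outage targets exactly is therefore no guarantee of low power.

## V. A Lower Bound for Arbitrary Support Subsets

The preceding results use the particular sets chosen in the P-step. The monotonicity argument of [1] needs less: the chosen set must have probability at least $1-p$, and the current design must meet its target there.

*Definition 2:* A sequence of single-user designs is a *squeezing sequence* if, for every $i$, designs $i$ and $i+1$ both meet the MSE target on a common measurable set of probability at least $1-p$.

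This allows sets of any shape, inexact or damped O-steps, and choices made with full knowledge of the optimum.

*Theorem 5:* For every $\varepsilon\in(0,1)$ and $p\in(0,1/2)$, there is a constant $C$ with the following property. For each $\Delta\in(0,p/2]$, there is a Gaussian instance with $N=K=1$ such that:

1) The infimum of the outage probability over all designs is $p-\Delta$, and $P^\star\le C/\Delta$.
2) For every $P^{[0]}\ge C/\Delta$, there is a strictly feasible start of power $P^{[0]}$ from which every squeezing sequence satisfies

$$P^{[i]}\ge C^{-1}P^{[0]}e^{-Ci\sqrt\Delta},\qquad i\ge0.\tag{20}$$

*Proof:* See Appendix B. ∎

For large $R=P^{[0]}/P^\star$, every such scheme needs $\Omega(\Delta^{-1/2}\ln R)$ iterations to come within a fixed factor of the optimum. Redesigning the two steps within Definition 2 cannot give an iteration bound polynomial in $\ln(1/\Delta)$ and $\ln R$.

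## VI. Conclusion

For MU-MISO design, the bound $\delta^{-1}\ln R$ on the iteration number of set squeezing is sharp, and its order in $\delta$ remains sharp for fixed targets. From the Markov initialization, the limit need not be locally optimal and has no bounded approximation ratio. Freely chosen support subsets still leave a square-root dependence on the inverse outage margin.

These are worst-case results, and they do not contradict the averaged simulations in [1]. The starting points in Theorems 2, 3 and 5 are chosen for the constructions, while Theorem 4 uses instances on which the Markov approximation is nearly infeasible. Whether the exponent in Theorem 3 is optimal for each fixed $K$ is left open.

## Appendix A: Proof of Theorem 3

We construct a chain in which each user receives interference only from its predecessor. Each user retains most of its slack in a step, and the loss is replenished by the predecessor's much smaller power decrease. The parameters are related by repeated squaring, a device familiar from examples on conic error bounds [10]. All constants below depend only on $\varepsilon$.

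*1) Recursion.* Let user 1 be an anchor. For $k\ge2$, take the deterministic vector

$$\mathbf y_k=a_k\big[(1-\beta_k)\mathbf e_k+\sqrt{\iota_k}\,\mathbf e_{k-1}\big].$$

Drop the index $k$ and put $\nu=1/a^2$. Then $q=\beta^2+\iota+\nu$, and (11) applies whenever $\nu\le q(1-q)$. In terms of $d$,

$$q=\frac{\varepsilon(1-d)}{1-\varepsilon d}.$$

Let $w=d_{k-1}$, with $d_1=0$, and let $H=(1-\varepsilon d)^2/(1-d)$. By (11),

$$1-\beta'=(1-\beta)(1-\varepsilon d),\qquad\nu'=H\nu,\qquad\iota'=H(1-w)\iota.\tag{21}$$

Set $b=\varepsilon d/(1-\varepsilon d)$. Then $(1-d)b=dq$, $\varepsilon/H=q(1+b)$ and $\beta'^2/H=(1-d)(b+\beta)^2$. Hence $Y:=\varepsilon-q'$ satisfies

$$Y/H=qb+\beta^2-(1-d)(b+\beta)^2+w\iota=d(q-\beta)^2+w\iota.$$

Since $d'=Y/(\omega^2+\varepsilon Y)$, we obtain

$$d'=\lambda d+\mu w,\qquad\lambda=\frac{H(q-\beta)^2}{\omega^2+\varepsilon Y},\qquad\mu=\frac{H\iota}{\omega^2+\varepsilon Y}.\tag{22}$$

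Put $\nu_0=\varepsilon\omega^2/2$, and regard all these quantities as functions of $(\beta,\nu,d,w)$. At the point $(\varepsilon-\omega,\nu_0,0,0)$ we have $\iota=2\varepsilon\omega-\nu_0>0$ and $\nu_0<\omega^2=q(1-q)$. Fix a small closed ball $\mathcal U$ about this point on which $\iota>0$, $\nu<q(1-q)$, and $\lambda,\mu$ are smooth and positive.

At $(\varepsilon-\omega+\omega z,\nu_0,0,0)$ we have $1-\lambda=\kappa(z):=z(2-z)$. Denote the value of $\mu$ there by $\bar\mu(z)$. Choose $C_1\ge1$ such that $2\kappa(z)/\bar\mu(z)\le C_1z$ for all small $z>0$.

*2) Initial values.* Let $\theta,\zeta\in(0,1)$ be small constants. Define

$$z_K=\frac{\zeta}{C_1}n^{-2^{2-K}},\qquad z_{k-1}=\frac{2z_k\kappa(z_k)}{\bar\mu(z_k)}\quad(3\le k\le K),$$

$$\theta_k=2^{k-K}\theta,\qquad D_k=\theta_kz_k/n\quad(2\le k\le K).$$

Since $C_1z_{k-1}\le(C_1z_k)^2$, we have $z_2\le\dots\le z_K\le\zeta$ and $z_2\le\zeta/n$. Moreover,

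$$\bar\mu(z_k)D_{k-1}=\kappa(z_k)D_k,\qquad k\ge3.\tag{23}$$

Start user $k$ at $\beta=\varepsilon-\omega+\omega z_k$, $\nu=\nu_0$ and $d=D_k$. These values determine $q<\varepsilon$ and $\iota>0$.

*3) Induction.* We show that

$$D_k/A_k\le d_k^{[i]}\le A_kD_k,\qquad 2\le k\le K,\quad0\le i\le n,\tag{24}$$

where $A_2=\sqrt2$ and $A_k=A_{k-1}e^{C_3\theta_k}$. The constant $C_3$ is specified below and does not depend on $\theta$ or $\zeta$. Since $\sum_k\theta_k\le2\theta$, a small $\theta$ ensures $A_k\le2$ for all $k$.

Suppose (24) holds through time $i<n$. Each of $d$, $w$ and $\sum_{j<i}d_k^{[j]}$ is then at most $2\theta_kz_k$. By (21), the state of user $k$ is within $O(\theta_kz_k)$ of $(\varepsilon-\omega+\omega z_k,\nu_0,0,0)$. It therefore stays in $\mathcal U$ if $\zeta$ is small. Smoothness gives a constant $C_2$ with

$$|1-\lambda-\kappa(z_k)|+|\mu-\bar\mu(z_k)|\le C_2\theta_kz_k.\tag{25}$$

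Take $C_2\theta\le1/2$. Since $z_k\le\kappa(z_k)\le2z_k$, it follows that $z_k/2\le1-\lambda\le3z_k$.

For $k=2$ we have $w=0$. Hence $D_2\ge d_2^{[i+1]}\ge(1-3nz_2)D_2\ge D_2/\sqrt2$ for small $\zeta$.

For $k\ge3$, use (23), (25), $\kappa(z_k)\ge z_k$ and the positive lower bound on $\mu$ in $\mathcal U$. They give a constant $C_3$ such that

$$e^{-C_3\theta_k}\le\frac{\mu D_{k-1}}{(1-\lambda)D_k}\le e^{C_3\theta_k}.$$

By (24) for user $k-1$, the number $\mu w/(1-\lambda)$ lies in $[D_k/A_k,A_kD_k]$. By (22), $d'$ is a convex combination of this number and $d$. This proves (24).

*4) Realization.* Take $\mathbf G^{[0]}$ positive diagonal with $P_k^{[0]}=2^k$, and define $\hat{\mathbf h}_k$ by $(\mathbf G^{[0]})^T\hat{\mathbf h}_k=\mathbf y_k$. For $i\le n$ and small $\zeta$,

$$P_K^{[i]}\ge(1-2nD_K)2^K\ge2^{K-1},\qquad P^{[i]}\le2^{K+1}.$$

Also $1-q_K/\varepsilon=(1-q_K)d_K\ge(1-\varepsilon)D_K/2$. Thus $S^{[i]}\ge(1-\varepsilon)D_K/8$ in the reference system.

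Now add errors of covariance $s^2\mathbf I$. By Lemma 3, for small $s$ a slightly rescaled start is feasible, has power at most $2^{K+1}$, and gives $S^{[i]}\ge(1-\varepsilon)D_K/16$ for $i\le n$. This is (14).

Finally, $\|\hat{\mathbf h}_K\|^2=O(2^{-K})$. For small $s$, the event $\|\mathbf h_K\|\le2\|\hat{\mathbf h}_K\|$ has probability above $p$. Any feasible design meets the target of user $K$ at some channel in this event, where

$$\frac{1-\sqrt\varepsilon}{\sqrt\varepsilon}\le(1-\sqrt\varepsilon)a_K\le|\mathbf h_K^T\mathbf g_K|\le2\|\hat{\mathbf h}_K\|\sqrt P.$$

Hence $P^\star=\Omega(2^K)$, and $P^{[0]}\le CP^\star$. ∎

## Appendix B: Proof of Theorem 5

All constants here depend only on $\varepsilon$ and $p$. Let $h\sim\mathcal{CN}(1,s^2)$ have density $f$. Describe a design $(g,a)$ with $g\ne0$ by $P=|g|^2$ and $v=a/g$. Its target is met exactly when

$$|h-v|^2\le\varepsilon|v|^2-1/P.\tag{26}$$

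Let $\mathcal D(v)$ be the closed disc with center $v$ and radius $\sqrt\varepsilon|v|$. Define

$$F(v)=\Pr\{h\in\mathcal D(v)\}=|v|^2\int_{\mathcal D(1)}f(vz)\,dz,\qquad\Psi(v)=F(v)-(1-p),$$

where $dz$ is planar Lebesgue measure.

*1) Choice of the instance.* The number $M(s)=\sup_vF(v)$ is continuous in $s$, because the law of $h$ is continuous in total variation. It tends to one as $s\to0$. Every $\mathcal D(v)$ lies in a half-plane bounded by a line through the origin, so $\limsup_{s\to\infty}M(s)\le1/2$.

We can therefore choose $s$ with $M(s)=1-p+\Delta$. For $\Delta\in(0,p/2]$, all such $s$ lie in one compact subinterval of $(0,\infty)$. By (26), the infimum of the outage probability is $p-\Delta$.

Uniformly over these $s$, $F(v)\to0$ as $v\to0$ or $|v|\to\infty$. Thus $\Psi$ attains its maximum $\Delta$, and $\{\Psi\ge0\}$ lies in a fixed compact annulus $\mathcal A$ not containing zero. There are constants $f_-,f_+>0$ such that $f\le f_+$ everywhere and $f\ge f_-$ on every $\mathcal D(v)$ with $v\in\mathcal A$.

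The set (26) is obtained from $\mathcal D(v)$ by removing area at most $\pi/P$, and exactly $\pi/P$ if the set is nonempty. Consequently,

$$\Psi(v)\ge\frac{\pi f_+}{P}\ \Longrightarrow\ (v,P)\text{ is feasible}\ \Longrightarrow\ \Psi(v)\ge\frac{\pi f_-}{P}.\tag{27}$$

In particular, $P^\star\le\pi f_+/\Delta$. For $P^{[0]}\ge2\pi f_+/\Delta$, continuity provides $v^{[0]}$ with $\Psi(v^{[0]})=2\pi f_+/P^{[0]}$. This start is strictly feasible.

*2) Step length.* Let $v,v'$ belong to consecutive designs of a squeezing sequence. Both lie in $\mathcal A$, and Definition 2 implies

$$\Pr\{h\in\mathcal D(v)\setminus\mathcal D(v')\}\le\Psi(v).\tag{28}$$

Put $\ell=|v-v'|$ and $r=\sqrt\varepsilon|v|$, and assume $\ell>0$. The radius of $\mathcal D(v')$ is at most $r+\sqrt\varepsilon\,\ell$. Consider the points $v+\varrho e^{\mathrm i\vartheta}$ with $\varrho\ge0$ and

$$\operatorname{Re}\big(e^{-\mathrm i\vartheta}(v-v')\big)\ge\frac{1+\sqrt\varepsilon}{2}\ell,\qquad r-\frac{1-\sqrt\varepsilon}{2}\ell<\varrho\le r.$$

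They lie in $\mathcal D(v)$. Their distance from $v'$ is at least $\varrho+(1+\sqrt\varepsilon)\ell/2>r+\sqrt\varepsilon\,\ell$, so they lie outside $\mathcal D(v')$.

These points form an annular sector of fixed angle. On $\mathcal A$, $r$ is bounded below and $\ell$ is bounded above, so the sector has area at least a constant times $\ell$. Since $f\ge f_-$ there, (28) gives

$$\ell\le C_4\Psi(v).\tag{29}$$

*3) Growth of the margin.* We have $|z|\ge1-\sqrt\varepsilon$ on $\mathcal D(1)$. Differentiating the integral for $F$ therefore shows that its Hessian is bounded on the whole plane by a constant $C_5$. A gradient step of size $1/C_5$ yields

$$\Delta\ge\Psi(v)+\frac{\|\nabla\Psi(v)\|^2}{2C_5}.$$

Thus $\|\nabla\Psi(v)\|\le\sqrt{2C_5\Delta}$ whenever $\Psi(v)\ge0$. By (29) and $\Psi(v)\le\Delta\le\sqrt\Delta$,

$$\Psi(v')\le\Psi(v)+\sqrt{2C_5\Delta}\,\ell+\frac{C_5}{2}\ell^2\le\big(1+C_6\sqrt\Delta\big)\Psi(v).$$

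Iterating this inequality and using (27),

$$P^{[i]}\ge\frac{\pi f_-}{\Psi(v^{[i]})}\ge\frac{f_-}{2f_+}P^{[0]}e^{-C_6i\sqrt\Delta}.$$

This proves (20). ∎
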